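# Saturation of warped regression under an unknown design: minimax rates for irregular errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression with function $s=g\circ F$, where $F$ is the distribution function of the design and $g$ is $\beta$-Hölder and bounded by a known constant. The error density is known, and its squared Hellinger distance to a shift by $t$ is of order $|t|^\alpha$ for small $t$, with $0<\alpha\le2$. We observe $N$ design points, $n$ of which have a response. Over all continuous $F$, the minimax squared $L^2(F)$ risk is of order
$$n^{-2\beta/(\alpha\beta+1)}+(nN)^{-2/(2+\alpha)}.$$
The second term disappears when $F$ is known. Thus, if $N=n$ and $\alpha<2$, not knowing $F$ makes all smoothness beyond $2/(2-\alpha)$ useless. For uniform errors the rate stops at $n^{-4/3}$. This obstruction holds at each nonconstant continuously differentiable $g$, even if $g$ is known. A rank-based estimator attains the minimax rate and adapts to $\beta$, up to a prescribed order, without logarithmic loss. We also determine the rate when the design has a Hölder density bounded away from zero.

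**Keywords:** Adaptive estimator. Irregular errors. Minimax lower bound. Unlabelled data. Warping.

**AMS Subject Classification:** 62G08; 62C20; 62G30.

## 1. Introduction

### 1.1. Motivation

Warping replaces the estimation of a regression function $s$ by that of $g=s\circ F^{-1}$, where $F$ is the cumulative distribution function (c.d.f.) of the design. The idea goes back to Yang (1981) and Stute (1984), and was developed by Kerkyacharian and Picard (2004).

Chagny (2012) combines it with the selection rule of Goldenshluger and Lepski (2011). She obtains the adaptive rate $n^{-2\beta/(2\beta+1)}$ when $g$, extended by zero, is $\beta$-Hölder. Her proofs take $F$ as known, and she regards its replacement by the empirical c.d.f. as a technical step. Such replacements are carried out by Chagny (2013) and by Chagny, Laloë and Servien (2019). The lower bounds that we know in this literature keep the design law fixed (Kulik and Raimondo, 2009; Nguyen, Pham Ngoc and Rivoirard, 2023).

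We ask how far Chagny's rate can be improved for a given error law, and whether the answer depends on knowing $F$. For Gaussian errors it cannot be improved. Her assumptions also allow irregular errors, such as uniform ones. Over ordinary Hölder classes, these are known to permit the faster rate $n^{-2\beta/(\alpha\beta+1)}$, where $\alpha<2$ measures the irregularity. See Hall and Van Keilegom (2009), Chichignoud (2012), and Jirak, Meister and Reiss (2014), who treat general $\beta$ adaptively on an equispaced design.

We show that this improvement carries over in full to warped classes when $F$ is known, but only up to a finite smoothness when $F$ must be estimated from the regression sample. This does not contradict the results above, whose rates for unknown $F$ are slower than the barrier found here.

The closest lower bound that we know is due to Ferrere, Gamboa and Loubes (2026). In a Gaussian additive model, they impose smoothness on each component multiplied by its marginal density, and show that unknown rough marginals slow the rate. We share their device of varying the design while the transformed function stays fixed. Their extra term is the rate for estimating the nuisance density. Here the nuisance is a c.d.f., and the extra term is not the usual $1/N$ for its estimation.

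### 1.2. Models and examples

Let $X_1,\dots,X_N$ be independent with continuous c.d.f. $F$. We observe these points and the responses
$$Y_i=s(X_i)+\varepsilon_i,\qquad s=g\circ F,\qquad i=1,\dots,n,\tag{1}$$
where $n\le N$. The errors are independent of each other and of the design, with known density $q$. The usual regression sample is the case $N=n$. By convention, $N=\infty$ means that $F$ is given.

The error law enters through
$$\eta(t)=\int\big(\sqrt{q(y-t)}-\sqrt{q(y)}\big)^2dy,$$
which will be of order $|t|^\alpha$ near zero.

**Example 1: Gaussian errors.** For unit variance, $\eta(t)=2(1-e^{-t^2/8})$, so $\alpha=2$.

**Example 2: Uniform errors.** On $[-a,a]$, $\eta(t)=\min(|t|/a,2)$, so $\alpha=1$.

**Example 3: Centred Gamma errors.** A shape parameter $\alpha\in(0,2)$ gives the exponent $\alpha$ (Ibragimov and Has'minskii, 1981, Chapter VI).

All three satisfy the moment assumptions of Chagny's additive model. Her multiplicative model is treated in Section 4 for uniform errors.

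### 1.3. The cost of an unknown warping

Put
$$\rho_n(\beta)=n^{-\frac{2\beta}{\alpha\beta+1}},\qquad w_{n,N}=(nN)^{-\frac2{2+\alpha}},\qquad J(g)=\int_0^1|g'(u)|^{\frac4{2+\alpha}}du,$$
with $w_{n,\infty}=0$.

These quantities have a simple heuristic explanation. In a window of design mass $h$, the responses detect changes in $s$ of size $(nh)^{-1/\alpha}$. The design points determine the increments of $F$ in that window up to $\sqrt{h/N}$, which leaves an uncertainty $|g'|\sqrt{h/N}$ on $s$. The two sizes agree when their squares equal $|g'|^{4/(2+\alpha)}w_{n,N}$.

The lower bound hides a perturbation of $F$ of this size in each window. The upper bound fits polynomials in the ranks, so that only the local oscillation of the empirical process matters. The role of this oscillation for rank-based smoothers was recognized by Stute (1984).

### 1.4. Organization of the paper

Section 2 defines the estimator, and Section 3 states the risk bounds. Section 4 works out the examples, and Section 5 treats smooth designs. All proofs are in Section 6.

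## 2. A method of estimation

### 2.1. Notations

The loss is $\|t\|_F^2=\int t^2dF$. For probability laws or densities, $d^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The length of an interval $I$ is $|I|$, and $\|p\|_I=\sup_I|p|$.

Fix a degree $r\ge1$ and a known bound $M>0$ on $|g|$. For $h=2^{-j}$, let $\mathcal D_h$ be the partition of $[0,1]$ into $[0,h],(h,2h],\dots$ Let $h_-$ and $h_+$ be the powers of two such that
$$\frac{\ln^2n}{n}\le h_-<\frac{2\ln^2n}{n},\qquad \frac1{2\ln n}<h_+\le\frac1{\ln n}.$$
We take $n$ large enough that $h_-\le h_+\le1$. The bandwidth collection $\mathcal H_n$ consists of the powers of two in $[h_-,h_+]$. Set $\delta_h=(nh)^{-1/\alpha}$.

The estimator uses a warping function $\Phi:\mathbb R\to[0,1]$ and the points $Z_i=\Phi(X_i)$, $i\le n$. There are three cases.

- **(W1)** $N=\infty$ and $\Phi=F$.
- **(W2)** $N<\infty$ and $\Phi=\hat F_N$, the empirical c.d.f. of all the design points.
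- **(W3)** $\Phi(x)=\min(\max(x,0),1)$, and $F$ has a density on $[0,1]$ with values in $[1/2,2]$. This case is used only for Section 5.

### 2.2. Collection of estimators

Let $h\in\mathcal H_n$ and $I\in\mathcal D_h$. Let $\mathcal P_I$ be the set of polynomials of degree at most $r$ with $\|p\|_I\le2M$. Fix a maximal $\delta_h$-separated subset $\mathcal N_I$ of $\mathcal P_I$ for this norm. For $p,p'\in\mathcal N_I$, put
$$T_I(p,p')=\sum_{i\le n:\,Z_i\in I}\frac{\sqrt{q(Y_i-p'(Z_i))}-\sqrt{q(Y_i-p(Z_i))}}{\sqrt{q(Y_i-p'(Z_i))}+\sqrt{q(Y_i-p(Z_i))}},$$
with $0/0=0$. Let $\hat p_I$ minimize over $\mathcal N_I$ the criterion
$$\Gamma_I(p)=\max\{\|p'-p\|_I:\ p'\in\mathcal N_I,\ T_I(p,p')\ge0\}.$$
Ties are always broken by a fixed rule. Define $\hat s_h(x)=\hat p_I(\Phi(x))$ when $\Phi(x)\in I$.

The local fit is a T-estimator in the sense of Birgé (2006), built on the test statistic of Baraud and Birgé (2018). Its robustness is needed because $s$ is only approximately a polynomial in the ranks.

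### 2.3. Bandwidth selection

We select one bandwidth in each block $K\in\mathcal D_{h_+}$, by a nested form of the Goldenshluger–Lepski rule. Define the observable seminorm
$$|t|_K^2=\frac{h_-}{h_+}\sum_{I\in\mathcal D_{h_-},\,I\subset K}\ \sup_{x:\,\Phi(x)\in I}t(x)^2,$$
where an empty supremum is zero. Put
$$V(h)=\kappa\delta_h^2,\qquad A_K(h)=\max_{h'\in\mathcal H_n,\ h'\le h}\big(|\hat s_h-\hat s_{h'}|_K^2-V(h')\big)_+ .$$
The constant $\kappa$ is fixed in Section 6.4. Finally, set
$$\hat h_K=\arg\min_{h\in\mathcal H_n}\{A_K(h)+V(h)\},\qquad \hat s(x)=\hat s_{\hat h_K}(x)\ \text{ if }\Phi(x)\in K.\tag{2}$$
The procedure uses $q$, $M$ and $r$, but not the smoothness of $g$.

## 3. Theoretical results

### 3.1. Assumptions and smoothness classes

**Assumption $(Q_\alpha)$.** We have $\alpha\in(0,2]$, and there are $c_-,c_+>0$ such that, for all $t\in\mathbb R$,

(i) $\eta(t)\le c_+|t|^\alpha$;

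(ii) $\eta(t)\ge c_-\min(|t|^\alpha,1)$.

A constant is called *structural* if it depends only on $\alpha,c_-,c_+,M,r$. The constant $\kappa$ will be structural.

For $\beta,L>0$, let $\ell=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L)$ consists of the functions on $[0,1]$ such that $|g^{(j)}|\le L$ for $1\le j\le\ell$ and
$$|g^{(\ell)}(u)-g^{(\ell)}(v)|\le L|u-v|^{\beta-\ell}.$$
Let $\mathcal G(\beta,L)=\{g\in\Sigma(\beta,L):|g|\le M\}$.

Let $\mathcal F_0$ be the set of continuous c.d.f.'s. For $0<\tau\le1/2$, let $\mathcal U(\tau)$ be the set of c.d.f.'s on $[0,1]$ with a $C^\infty$ density $f$ such that $|f-1|\le\tau$. For a design class $\mathcal F$, define
$$\mathcal R_{n,N}(\beta,L,\mathcal F)=\inf_{\tilde s}\ \sup_{g\in\mathcal G(\beta,L),\,F\in\mathcal F}\mathbb E\|\tilde s-g\circ F\|_F^2 .$$
The estimator $\tilde s$ may depend on $F$ only when $N=\infty$. The symbol $\asymp$ denotes two-sided bounds for all large $n$, uniformly in $N\in[n,\infty]$.

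### 3.2. Risk bounds

**Theorem 1.** *Assume $(Q_\alpha)$(i), and let $N=N_n\ge n$ satisfy $N=o(n^{2/\alpha})$. There is $c>0$, depending only on $\alpha$ and $c_+$, such that, for every $g\in C^1[0,1]$ and every $\tau\in(0,1/2]$,*
$$\liminf_{n\to\infty}\ w_{n,N}^{-1}\ \inf_{\tilde s}\ \sup_{F\in\mathcal U(\tau)}\mathbb E\|\tilde s-g\circ F\|_F^2\ \ge\ c\,J(g).$$
*The estimators in the infimum may depend on $g$.*

**Theorem 2.** *Assume $(Q_\alpha)$, and let $0<\beta\le r+1$ and $L>0$. Let $\hat s$ be defined by (2), in case (W1) or (W2). For all $n\ge n_1$, $N\in[n,\infty]$, $F\in\mathcal F_0$ and $g\in\mathcal G(\beta,L)$,*
$$\mathbb E\|\hat s-s\|_F^2\le\begin{cases}C\rho_n(\beta),&\beta\le1,\\[2pt] C\rho_n(\beta)+C_0\,\big(J(g)+e_n\big)\,w_{n,N},&\beta>1.\end{cases}$$
*Here $C_0$ is structural. The constants $C,n_1$ and the sequence $e_n\to0$ may also depend on $\beta$ and $L$.*

**Corollary 1.** *Under $(Q_\alpha)$, for all $\beta,L>0$,*
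$$\mathcal R_{n,N}(\beta,L,\mathcal F_0)\asymp n^{-\frac{2\beta}{\alpha\beta+1}}+(nN)^{-\frac2{2+\alpha}}.$$

These results call for four comments.

- **About saturation.** Let $N=n$ and $\alpha<2$, and put $\beta_*=2/(2-\alpha)$. Then $w_{n,n}=\rho_n(\beta_*)$, so the minimax rate is $\rho_n(\min(\beta,\beta_*))$. Knowing $F$ improves the rate exactly when $\beta>\beta_*$. For $\alpha=2$ it never does.

- **About individual functions.** Let $N=n$, $\alpha<2$ and $\beta_*<\beta\le r+1$, and fix a nonconstant $g\in\mathcal G(\beta,L)$. The worst risk of $\hat s$ over designs is asymptotically between two structural multiples of $J(g)n^{-4/(2+\alpha)}$. A statistician who is told $g$ can gain only a constant factor.

- **About unlabelled points.** The rate for known $F$ is attainable if and only if $N$ is at least of order $n^{(2\beta-1)/(\alpha\beta+1)}$.

- **About the assumptions.** Theorem 1 needs only (i). Every density of bounded variation satisfies (i) with $\alpha=1$, since $\eta(t)\le\|q(\cdot-t)-q\|_1$. When $N=n$, the barrier $n^{-4/3}$ therefore applies to all such errors. Also, the lower bound in Corollary 1 uses only positive design densities and functions $g$ compactly supported in $(0,1)$. It thus holds under the boundary conditions of Chagny (2012, Corollary 1).

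## 4. Illustration

Table 1 gives the rates for the examples of Section 1.2.

| Errors | $\alpha$ | Rate with $F$ known | Extra term with $F$ unknown | $\beta_*$ |
|---|---|---|---|---|
| Gaussian | $2$ | $n^{-2\beta/(2\beta+1)}$ | negligible | none |
| Gamma, shape $3/2$ | $3/2$ | $n^{-4\beta/(3\beta+2)}$ | $n^{-8/7}$ | $4$ |
| Uniform | $1$ | $n^{-2\beta/(\beta+1)}$ | $n^{-4/3}$ | $2$ |
| Gamma, shape $1/2$ | $1/2$ | $n^{-4\beta/(\beta+2)}$ | $n^{-8/5}$ | $4/3$ |

*Table 1. Minimax squared risks without unlabelled points.*

For instance, take uniform errors and $\beta=3$. The warped kernel bound is $n^{-6/7}$. It can be improved to $n^{-3/2}$ if $F$ is known, but only to $n^{-4/3}$ otherwise. Closing this gap takes of order $n^{5/4}$ design points.

The same phenomenon occurs in multiplicative regression.

**Corollary 2.** *Replace (1) by $Y_i=\sigma(X_i)\varepsilon_i$, with errors uniform on $[-\sqrt3,\sqrt3]$. Let $\sigma^2=g\circ F$, where $F\in\mathcal F_0$, $g\in\Sigma(\beta,L)$ and $1/2\le g\le2$. The minimax squared $L^2(F)$ risk for $\sigma^2$ is of order $n^{-2\beta/(\beta+1)}+(nN)^{-2/3}$.*

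## 5. Extension to smooth designs

### 5.1. Presentation

One might hope that smoothness of the design removes the barrier. For $\gamma,R>0$, let $\mathcal F(\gamma,R)$ be the set of c.d.f.'s on $[0,1]$ with a density $f\in\Sigma(\gamma,R)$ such that $1/2\le f\le2$.

### 5.2. Minimax rate

**Theorem 3.** *Under $(Q_\alpha)$, for all $\beta,L,\gamma,R>0$,*
$$\mathcal R_{n,N}\big(\beta,L,\mathcal F(\gamma,R)\big)\asymp\rho_n(\beta)+\min\{w_{n,N},\ \rho_n(\gamma+1)\}.$$

For $N=n$ and $\alpha<2$, the effective smoothness is therefore
$$\min\Big\{\beta,\ \max\Big(\gamma+1,\ \frac2{2-\alpha}\Big)\Big\}.$$
Design smoothness up to $\alpha/(2-\alpha)$ brings no gain. With uniform errors, the barrier $n^{-4/3}$ persists for Lipschitz densities bounded away from zero.

## 6. Proofs

Below, $C_0$ is a structural constant, while $C$ and $c$ may also depend on the parameters of the classes. Their values may change from line to line. We use four classical inequalities.

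- *Chernoff.* If $B$ is binomial with mean $\mu$, then $\mathbb P(|B-\mu|>\mu/10)\le2e^{-\mu/300}$.
- *Dvoretzky–Kiefer–Wolfowitz* (DKW; Massart, 1990). The empirical c.d.f. $G_k$ of $k$ uniform variables satisfies $\mathbb P(\sup_u|G_k(u)-u|>t)\le2e^{-2kt^2}$. Hence $\mathbb E\sup_u|G_k(u)-u|^2\le1/k$.
- *Markov's polynomial inequality.* The derivative of a polynomial $p$ of degree at most $r$ is bounded on $I$ by $2r^2\|p\|_I/|I|$.
- *Marcinkiewicz–Zygmund.* For independent centred $\xi_j$ and an integer $k\ge1$, $\mathbb E|m^{-1}\sum_{j\le m}\xi_j|^{2k}\le c_km^{-k}\max_j\mathbb E|\xi_j|^{2k}$, where $c_k$ depends only on $k$.

We also need a form of Assouad's lemma (see Tsybakov, 2009) and a variant of the bounds of Baraud and Birgé (2018).

**Lemma 4.** *Let $P_\theta$, $\theta\in\{0,1\}^m$, be laws of the observations, with targets $s_\theta$. Let $I_1,\dots,I_m$ be disjoint subintervals of $[0,1]$. Suppose that, whenever $\theta$ and $\theta'$ differ only in coordinate $l$,*
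$$d^2(P_\theta,P_{\theta'})\le\tfrac14,\qquad\int_{I_l}(s_\theta-s_{\theta'})^2dx\ge v_l .$$
*Then every estimator satisfies $\max_\theta\mathbb E_\theta\int_0^1(\tilde s-s_\theta)^2dx\ge\frac18\sum_lv_l$.*

*Proof.* Total variation is at most $d$, so $\int\min(dP_\theta,dP_{\theta'})\ge1/2$ for such a pair. Moreover, $(\tilde s-s_\theta)^2+(\tilde s-s_{\theta'})^2\ge(s_\theta-s_{\theta'})^2/2$. The two risks on $I_l$ therefore add up to at least $v_l/4$. Average over $\theta$ and sum over $l$. ∎

**Lemma 5.** *Let $f,f_0,f_1$ be densities, and let $\chi=(\sqrt{f_1}-\sqrt{f_0})/(\sqrt{f_1}+\sqrt{f_0})$, with $0/0=0$. Then*
$$\int e^{\chi/32}f\le\exp\Big(d^2(f,f_0)-\frac{d^2(f_0,f_1)}{512}\Big).$$

*Proof.* Put $x=d(f,f_0)$, $y=d(f_0,f_1)$, $u=\sqrt{f_1}+\sqrt{f_0}$ and $v=\sqrt{f_1}-\sqrt{f_0}$. We have $4f_0\chi=uv-2v^2+v^2\chi$, $\int uv=0$ and $|\chi|\le1$. Hence $\int f_0\chi\le-y^2/4$. Since $f_0\le u^2$, we also have $\int f_0\chi^2\le y^2$.

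Write $f-f_0=(\sqrt f-\sqrt{f_0})^2+2\sqrt{f_0}(\sqrt f-\sqrt{f_0})$. The Cauchy–Schwarz inequality gives
$$\int f\chi\le-\frac{y^2}4+x^2+2xy\le-\frac{y^2}8+9x^2 .$$
From $f\le2f_0+2(\sqrt f-\sqrt{f_0})^2$ we get $\int f\chi^2\le2x^2+2y^2$. As $e^z\le1+z+z^2$ for $|z|\le1$, the integral in the lemma is at most $1+x^2-y^2/512$. ∎

### 6.1. Proof of Theorem 1

Fix a nonzero $C^\infty$ function $\psi$, compactly supported in $(0,1)$, with $0\le\psi\le1$ and $|\psi'|\le1$. Put $c_*=1/(8+32c_+)$.

**Lemma 6.** *Assume $(Q_\alpha)$(i) and $N<\infty$, and let $g\in C^1[0,1]$. Let $I_l=[x_l,x_l+h_l)$ be disjoint subintervals of $[0,1]$, with $0<b_l\le|g'|\le2b_l$ on $I_l$. Let $a_l>0$ satisfy*
$$a_l\le h_l/2,\qquad Na_l^2/h_l\le c_*,\qquad nh_l(b_la_l)^\alpha\le c_*.\tag{3}$$
*Define the c.d.f.'s $F_\theta(x)=x+\sum_l\theta_la_l\psi((x-x_l)/h_l)$ on $[0,1]$, with $\theta_l\in\{0,1\}$. Then every estimator satisfies*
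$$\max_\theta\mathbb E_\theta\|\tilde s-g\circ F_\theta\|_{F_\theta}^2\ge\frac{\|\psi\|_2^2}{16}\sum_lh_lb_l^2a_l^2 .$$

We may assume $J(g)>0$. Take a fine lower Riemann sum for $J(g)$, and discard the cells on which $\inf|g'|$ is below a small threshold. By uniform continuity of $g'$, this gives finitely many disjoint intervals $K_j$ and numbers $b_j>0$, independent of $n$, such that
$$b_j\le|g'|\le2b_j\ \text{ on }K_j,\qquad\sum_j|K_j|\,b_j^{4/(2+\alpha)}\ge J(g)/2 .$$

In $K_j$, place $\lfloor|K_j|/h_j\rfloor$ disjoint intervals with length and amplitude
$$h_j=\frac1n\Big(\frac{nN}{b_j^2}\Big)^{\alpha/(2+\alpha)},\qquad a_j=c_*^{1/\alpha}\sqrt{h_j/N}.$$
Then $Na_j^2/h_j=c_*^{2/\alpha}\le c_*$ and $nh_j(b_ja_j)^\alpha=c_*$. Since $Nh_j\to\infty$, we have $a_j/h_j\to0$. So, for large $n$, (3) holds and every $F_\theta$ belongs to $\mathcal U(\tau)$.

The condition $N=o(n^{2/\alpha})$ gives $h_j\to0$, so the small intervals eventually cover at least half of $K_j$. Finally,
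$$b_j^2a_j^2=c_*^{2/\alpha}\,b_j^{4/(2+\alpha)}\,w_{n,N}.$$
Lemma 6 gives the theorem with $c=c_*^{2/\alpha}\|\psi\|_2^2/64$. ∎

### 6.2. Proof of Lemma 6

The density $f_\theta$ lies in $[1/2,3/2]$, and $F_\theta$ maps each $I_l$ onto itself. Let $\theta$ and $\theta'$ differ only in that $\theta_l=0$ and $\theta'_l=1$. The functions $s_\theta=g\circ F_\theta$ and $s_{\theta'}$ agree outside $I_l$. On $I_l$, the mean value theorem gives
$$b_la_l\,\psi\Big(\frac{x-x_l}{h_l}\Big)\le|s_\theta(x)-s_{\theta'}(x)|\le2b_la_l .$$

Since $|\sqrt{1+z}-1|\le|z|$, one unlabelled point contributes $d^2(f_\theta,f_{\theta'})\le a_l^2/h_l$.

For a labelled point, use the triangle inequality through the law with design $f_\theta$ and regression function $s_{\theta'}$. As $f_\theta=1$ on $I_l$, the squared distance is at most
$$2a_l^2/h_l+2c_+h_l(2b_la_l)^\alpha .$$

The quantity $d^2$ is subadditive over products. By (3), the laws of the whole sample satisfy $d^2(P_\theta,P_{\theta'})\le(2+8c_+)c_*=1/4$. Apply Lemma 4 with $v_l=h_lb_l^2a_l^2\|\psi\|_2^2$, and use $f_\theta\ge1/2$. ∎

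### 6.3. Proof of Theorem 2

The variables $U_i=F(X_i)$ are uniform. In case (W2), let $G$ be the empirical c.d.f. of $U_1,\dots,U_N$. Almost surely the $U_i$ are distinct and avoid the countably many levels at which $F$ is flat. Then $\hat F_N=G\circ F$ everywhere.

For a dyadic interval $I$, define the interval
$$S_I=I\ \text{ in (W1)},\qquad S_I=\{u\in[0,1]:G(u)\in I\}\ \text{ in (W2)},\qquad S_I=F(I)\ \text{ in (W3)}.$$
In each case, $|S_I|$ is the $F$-measure of $\{\Phi\in I\}$, and $Z_i\in I$ if and only if $U_i\in S_I$.

Let $m_0$ be the smallest power of two that is at least $4r^2$. Let $\Omega$ be the event that every dyadic $I$ with $|I|\ge h_-/m_0$ satisfies
$$\frac{|I|}2\le|S_I|\le2|I|,\qquad\frac{n|I|}4\le\#\{i\le n:Z_i\in I\}\le4n|I|.\tag{4}$$
In case (W2), we also require $\sup_u|G(u)-u|\le h_+$. The event $\Omega$ depends only on the design.

Define the approximation errors
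$$\Delta_I=\min_{p\in\mathcal P_I}\ \sup_{x:\,\Phi(x)\in I}|s(x)-p(\Phi(x))|,\qquad B_K(h)=\frac h{h_+}\sum_{I\in\mathcal D_h,\,I\subset K}\Delta_I^2 .$$
The proof combines an oracle inequality with a bound on $B_K$.

**Lemma 7.** *Assume $(Q_\alpha)$ and $|s|\le M$. In each of the cases (W1)–(W3), for $n$ larger than a structural constant,*
$$\mathbb E\|\hat s-s\|_F^2\le C_0\,h_+\sum_{K\in\mathcal D_{h_+}}\ \min_{h\in\mathcal H_n}\big\{\mathbb E[B_K(h)\mathbf 1_\Omega]+\delta_h^2\big\}.$$

**Lemma 8.** *Let $g\in\mathcal G(\beta,L)$ with $\beta\le r+1$. The following bounds hold for $n\ge n_1$ and all $h$ and $K$. In case (W1), and in case (W2) with $\beta\le1$, we have $B_K(h)\mathbf 1_\Omega\le Ch^{2\beta}$. In case (W2) with $\beta>1$,*
$$\mathbb E[B_K(h)\mathbf 1_\Omega]\le Ch^{2\beta}+C_0\,b_K^2\,\frac hN,$$
*where $b_K=\inf_K|g'|+e_n'$ and $e'_n=Ch_+^{\min(\beta-1,1)}$.*

Consider case (W2) with $\beta>1$, and put
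$$h_K^*=\min\Big\{n^{-1/(\alpha\beta+1)},\ \frac1n\Big(\frac{nN}{b_K^2}\Big)^{\alpha/(2+\alpha)}\Big\}.$$
For large $n$ we have $b_K\le L+1$. Since $N\ge n$, the quantity $nh_K^*$ is then at least a constant times a positive power of $n$. Thus $h_-\le h_K^*\le h_+$ for $n\ge n_1$, uniformly in $g$, $K$ and $N$.

Choose $h\in\mathcal H_n$ with $h_K^*/2<h\le h_K^*$. Then
$$h^{2\beta}\le\rho_n(\beta),\qquad \frac{b_K^2h}N\le b_K^{\frac4{2+\alpha}}w_{n,N},\qquad\delta_h^2\le2^{2/\alpha}\Big(\rho_n(\beta)+b_K^{\frac4{2+\alpha}}w_{n,N}\Big).$$
Moreover,
$$h_+\sum_Kb_K^{4/(2+\alpha)}\le\int_0^1(|g'|+e_n')^{4/(2+\alpha)}\le J(g)+Ce_n'.$$
Lemmas 7 and 8 give the result. In the remaining cases, take $h_K^*=n^{-1/(\alpha\beta+1)}$. ∎

### 6.4. Proof of Lemma 7

Write $\mathbb E_X$ and $\mathbb P_X$ for expectation and probability given the design. We use two further lemmas, both under the assumptions of Lemma 7.

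**Lemma 9.** *We have $\mathbb P(\Omega^c)\le C_0n^{-2/\alpha}$.*

**Lemma 10.** *On $\Omega$, for $h\in\mathcal H_n$ and $I\in\mathcal D_h$,*
$$\sup_{x:\,\Phi(x)\in I}|\hat s_h(x)-s(x)|\le C_0\Delta_I+\delta_hW_I .$$
*The variable $W_I\ge0$ depends only on the design and on the errors $\varepsilon_i$ with $Z_i\in I$. For every integer $k\ge1$, $\mathbb E_XW_I^k\le\mu_k$, where $\mu_k$ depends only on $k$ and the structural parameters.*

Set $\mu=2\mu_2+1$ and $\kappa=4\mu$. Work on $\Omega$, fix $K$, and put
$$\xi_h=\frac h{h_+}\sum_{I\in\mathcal D_h,\,I\subset K}2W_I^2,\qquad\Xi=\sum_{h\in\mathcal H_n}\delta_h^2(\xi_h-\mu)_+ .$$
Given the design, $\xi_h$ is an average of $h_+/h$ independent variables, and its mean is at most $\mu-1$. Fix an integer $k>2/\alpha$. Since $(z-1)_+\le|z|^{2k}$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E_X(\xi_h-\mu)_+\le C_0(h/h_+)^k$. Hence
$$\mathbb E_X\Xi\le C_0\delta_{h_+}^2\sum_{h\in\mathcal H_n}(h/h_+)^{k-2/\alpha}\le C_0\delta_{h_+}^2.\tag{5}$$

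Bound each supremum in $|\cdot|_K$ by the supremum over the enclosing interval of $\mathcal D_h$. Lemma 10 gives
$$|\hat s_h-s|_K^2\le C_0B_K(h)+\mu\delta_h^2+\Xi.\tag{6}$$
If $I'\subset I$, then $\mathcal P_I\subset\mathcal P_{I'}$ and $\Delta_{I'}\le\Delta_I$. So $B_K(h)$ is nondecreasing in $h$, while $\delta_h$ is decreasing. Applying (6) to $h$ and to each $h'\le h$ yields
$$A_K(h)\le C_0B_K(h)+4\Xi.\tag{7}$$

If $\hat h_K\ge h$, then $|\hat s_{\hat h_K}-\hat s_h|_K^2\le A_K(\hat h_K)+V(h)$. Otherwise, the same quantity is at most $A_K(h)+V(\hat h_K)$. By (2), both bounds are at most $2(A_K(h)+V(h))$. With (5)–(7), we obtain for every $h\in\mathcal H_n$
$$\mathbb E_X|\hat s-s|_K^2\le C_0\big(B_K(h)+\delta_h^2\big)\qquad\text{on }\Omega .$$

By (4), $\|t\|_F^2\le2h_+\sum_K|t|_K^2$ on $\Omega$. Off $\Omega$, the loss is at most $9M^2$. By Lemma 9, its contribution to the risk is at most $C_0n^{-2/\alpha}$, and $n^{-2/\alpha}\le\delta_h^2$ for every $h$. ∎

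### 6.5. Proof of Lemma 8

Work on $\Omega$. Consider case (W2), and let $I\in\mathcal D_h$ with $I\subset K$. Choose $u_0\in S_I$, and put
$$P(t)=\sum_{j=0}^{\ell}\frac{g^{(j)}(u_0)}{j!}t^j,\qquad p(z)=P(z-G(u_0)).$$
For large $n$, $\|p\|_I\le M+L(e^{h_+}-1)\le2M$, so $p\in\mathcal P_I$. For an interval $S$, let
$$\omega(S)=\sup_{u,v\in S}|G(u)-G(v)-(u-v)|.$$

If $\Phi(x)\in I$, then $u=F(x)$ lies in $S_I$, $s(x)=g(u)$ and $\Phi(x)=G(u)$. Also $|u-u_0|\le2h$ and $|G(u)-G(u_0)|\le h$. Taylor's formula and the mean value theorem give
$$\Delta_I\le L(2h)^\beta+\omega(S_I)\sup_{|t|\le2h}|P'(t)|.\tag{8}$$
If $\beta\le1$, then $P'=0$. In case (W1), the same argument applies with $G$ replaced by the identity, so that $\omega=0$. This proves the first assertion.

Now let $\beta>1$ in case (W2). On $\Omega$, every point of $S_I$ is within $h_+$ of $K$. The function $g'$ is Hölder of order $\min(\beta-1,1)$, and $|P'(t)-g'(u_0)|\le Ch_+$ for $|t|\le2h$. So the supremum in (8) is at most $b_K$, for a suitable constant in $e'_n$.

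It remains to control the oscillations. For a deterministic interval $[a,b]\subset[0,1]$, let $\nu$ be the number of $U_i$, $i\le N$, that it contains. Given $\nu\ge1$, these points are uniform after rescaling, with empirical c.d.f. $G_\nu$. We have
$$\omega([a,b])\le\frac{2\nu}N\sup_t|G_\nu(t)-t|+2\Big|\frac\nu N-(b-a)\Big|,$$
where the first term is zero if $\nu=0$. The DKW inequality and the binomial variance give
$$\mathbb E\,\omega([a,b])^2\le16(b-a)/N.\tag{9}$$

Let $E_j=[jh,(j+3)h]\cap[0,1]$. By (4), $S_I\subset E_j$ for $j=\lfloor(\inf S_I)/h\rfloor$. As $I$ ranges over the cells in $K$, this index stays in a deterministic set of at most $4h_+/h$ integers. The $S_I$ are disjoint and have length at least $h/2$, so each $E_j$ contains at most six of them. By (9),
$$\mathbb E\Big[\mathbf 1_\Omega\,\frac h{h_+}\sum_{I\in\mathcal D_h,\,I\subset K}\omega(S_I)^2\Big]\le24\max_j\mathbb E\,\omega(E_j)^2\le C_0\frac hN .$$
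Together with (8), this proves the lemma. ∎

### 6.6. Proof of Lemma 9

Divide $[0,1]$ into cells of length $\lambda=h_-/(32m_0)$. For $n$ larger than a structural constant, $\lambda\ge1/n$. Consider the empirical measure of $U_1,\dots,U_n$ and, in case (W2), also that of $U_1,\dots,U_N$.

By Chernoff's inequality, outside an event of probability at most $4ne^{-n\lambda/300}$, these measures give every cell a mass in $[0.9\lambda,1.1\lambda]$. They then give every interval $S$ a mass in
$$\big[\,0.9(|S|-2\lambda),\ 1.1(|S|+2\lambda)\,\big].\tag{10}$$

Let $I$ be dyadic with $|I|\ge32\lambda$. The first part of (4) is immediate in cases (W1) and (W3). In case (W2), the mass of $S_I$ under all $N$ points is $N^{-1}\#\{1\le j\le N:j/N\in I\}$, which is within $1/N\le\lambda$ of $|I|$. So (10) gives $|I|/2\le|S_I|\le2|I|$. In all three cases, applying (10) to $S_I$ and the first $n$ points gives the second part of (4).

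By the DKW inequality, the extra condition in case (W2) fails with probability at most $2e^{-2nh_+^2}$. Both failure probabilities decrease faster than every power of $n$. ∎

### 6.7. Proof of Lemma 10

Write $\delta=\delta_h$, so that $nh=\delta^{-\alpha}$. By maximality of $\mathcal N_I$, we can choose $p_0\in\mathcal N_I$, depending only on the design, with $|s-p_0\circ\Phi|\le\Delta_I+\delta$ on $\{\Phi\in I\}$. By $(Q_\alpha)$(i) and (4),
$$\sum_{Z_i\in I}\eta\big(s(X_i)-p_0(Z_i)\big)\le4c_+\Big(\frac{\Delta_I+\delta}\delta\Big)^\alpha.\tag{11}$$

Let $p\in\mathcal N_I$ and $z_p=\|p-p_0\|_I/\delta$. By Markov's polynomial inequality, $|p-p_0|\ge\|p-p_0\|_I/2$ on one of the $m_0$ dyadic subintervals of $I$ of length $h/m_0$. By (4), this subinterval contains at least $nh/(4m_0)$ of the $Z_i$. Since $\|p-p_0\|_I\le4M$, Assumption $(Q_\alpha)$(ii) gives a structural $c_1>0$ such that
$$\frac1{512}\sum_{Z_i\in I}\eta\big((p-p_0)(Z_i)\big)\ge2c_1z_p^\alpha.\tag{12}$$

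Put $C_1=(4c_+/c_1)^{1/\alpha}$, and call $p$ *distant* if $\|p-p_0\|_I\ge C_1(\Delta_I+\delta)$. Apply Lemma 5 to each response. For distant $p$, conditional independence, (11) and (12) give
$$\mathbb P_X\big(T_I(p_0,p)\ge0\big)\le\mathbb E_X\,e^{T_I(p_0,p)/32}\le e^{-c_1z_p^\alpha}.$$

Let $W'$ be the largest $z_p$ among distant $p$ with $T_I(p_0,p)\ge0$, or zero if there is none. By comparison of volumes in dimension $r+1$, at most $(2j+3)^{r+1}$ points of $\mathcal N_I$ have $z_p\le j+1$. Hence
$$\mathbb E_X(W')^k\le\sum_{j\ge0}(2j+3)^{r+1}(j+1)^ke^{-c_1j^\alpha}<\infty .$$

The statistic $T_I$ is antisymmetric, so one of $T_I(p_0,\hat p_I)$ and $T_I(\hat p_I,p_0)$ is nonnegative. It follows that
$$\|\hat p_I-p_0\|_I\le\max\{\Gamma_I(p_0),\Gamma_I(\hat p_I)\}=\Gamma_I(p_0)\le C_1(\Delta_I+\delta)+\delta W'.$$
The lemma holds with $W_I=W'+C_1+1$. ∎

### 6.8. Proofs of Corollary 1 and Theorem 3

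**Upper bounds.** Choose $r$ with $r+1\ge\beta$. Theorem 2 gives the bound $C(\rho_n(\beta)+w_{n,N})$ over $\mathcal F_0$, and hence over $\mathcal F(\gamma,R)$.

Now let $F\in\mathcal F(\gamma,R)$ and $\beta'=\min(\beta,\gamma+1)$. The restriction of $s=g\circ F$ to $[0,1]$ belongs to $\mathcal G(\beta',L')$, where $L'$ depends only on the class parameters. This follows from the Lipschitz property of $F$ if $\beta\le1$, and from the chain rule otherwise.

In case (W3), Taylor's formula therefore gives $\Delta_I\le L'h^{\beta'}$ for large $n$. Lemma 7, with $h$ of order $n^{-1/(\alpha\beta'+1)}$, bounds the risk by
$$C\rho_n(\beta')\le C\big(\rho_n(\beta)+\rho_n(\gamma+1)\big).$$
Using whichever of the two estimators has the smaller bound gives the upper bound of Theorem 3.

**The lower bound $\rho_n(\beta)$.** This step is classical. Take the uniform design, which belongs to both design classes. Put $h=1/\lceil n^{1/(\alpha\beta+1)}\rceil$ and
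$$g_\theta(u)=ch^\beta\sum_{l=0}^{1/h-1}\theta_l\,\psi(u/h-l).$$
For small $c$, these functions belong to $\mathcal G(\beta,L)$. Neighbouring laws satisfy
$$d^2\le c_+nh(ch^\beta)^\alpha\le c_+c^\alpha\le1/4,$$
since the unlabelled points have the same law under all hypotheses. Lemma 4 gives a lower bound of order $h^{2\beta}$, that is, of order $\rho_n(\beta)$, even when $F$ is known.

**The second lower bound.** Let $z>0$ be given by $z^2=w_{n,N}$ for Corollary 1, and by $z^2=\min\{w_{n,N},\rho_n(\gamma+1)\}$ for Theorem 3. By the preceding step, it is enough to treat $N<\infty$ and $z^2\ge\rho_n(\beta)$.

Fix a positive multiple $g$ of $\psi$ in $\mathcal G(\beta,L)$, and an interval $K$ on which $0<b\le|g'|\le2b$. Put
$$h=\frac1{nz^\alpha},\qquad a=cz,$$
where $c>0$ is small. Since $z^2\ge\rho_n(\beta)$, we have $h\le n^{-1/(\alpha\beta+1)}$. So, for large $n$, disjoint subintervals of length $h$ cover at least half of $K$.

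From $z\le(nN)^{-1/(2+\alpha)}$ and $N\ge n$, we get
$$\frac ah=cnz^{1+\alpha}\le c,\qquad\frac{Na^2}h=c^2nNz^{2+\alpha}\le c^2,\qquad nh(ba)^\alpha=(bc)^\alpha .$$
Thus (3) holds for small $c$, and Lemma 6 gives a lower bound of order $z^2$. This proves Corollary 1.

For Theorem 3, it remains to check that $F_\theta\in\mathcal F(\gamma,R)$. The function $f_\theta-1$ is a sum of disjointly supported terms $(a/h)\psi'((x-x_l)/h)$. Hence $f_\theta\in\Sigma(\gamma,Ca/h^{\gamma+1})$, where $C$ depends only on $\psi$ and $\gamma$. The inequality $z^2\le\rho_n(\gamma+1)$ gives
$$a/h^{\gamma+1}=c\,n^{\gamma+1}z^{1+\alpha(\gamma+1)}\le c .$$
It suffices to take $c\le R/C$. ∎

### 6.9. Proof of Corollary 2

The signs of the responses are independent of the design and of the $Y_i^2$, and their law does not depend on $(g,F)$. They therefore change none of the Hellinger distances above. The remaining data satisfy
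$$\ln Y_i^2=(\ln g)(F(X_i))+\ln\varepsilon_i^2 .$$
The variable $\ln\varepsilon_i^2$ has the law of $\ln3-2E$, where $E$ is standard exponential. Its density gives $\eta(t)=2(1-e^{-|t|/4})$, so $(Q_1)$ holds.

Take $M=\ln2$. By the chain rule, the set of admissible functions $\ln g$ contains $\mathcal G(\beta,L_1)$ and is contained in $\mathcal G(\beta,L_2)$, for some $L_1,L_2>0$. Clipping an estimator of $\sigma^2$ to $[1/2,2]$, or one of $\ln\sigma^2$ to $[-M,M]$, does not increase its loss. The logarithm is bi-Lipschitz between these two intervals. The result follows from Corollary 1 with $\alpha=1$. ∎
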